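# Nonconvex Chebyshev Sets with Differentiable Distance Function in a Hereditarily Baire Hyperplane of Hilbert Space

Claude

*Autonomous unpublished manuscript*

Borwein, Fitzpatrick and Giles proved that in a Banach space with rotund dual, a proximinal set is convex if its distance function is Gâteaux differentiable off the set. We show that this can fail after the removal of a single dimension. Every infinite-dimensional Banach space which is separable or reflexive has a dense hyperplane which, under every equivalent norm, contains a nonconvex proximinal set with such a distance function. For a given locally uniformly rotund norm on an infinite-dimensional separable Banach space, there is an example in a hereditarily Baire hyperplane, and the set is Chebyshev with continuous metric projection. The continuity cannot be given a rate: in a hereditarily Baire space with smooth, locally uniformly rotund norm, a Chebyshev set is convex if its metric projection obeys a fixed modulus of continuity at each point off the set, even with constants depending on the point.

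## 1. Introduction

We study how much completeness is needed to deduce the convexity of a set from the differentiability of its distance function. All spaces are real. For a non-empty closed set $K$ in a normed linear space $E$ we write

$$\phi(x)=\inf\{\|x-y\|:y\in K\}.$$

The set is *proximinal* if every $x\in E$ has a closest point $p(x)$ in $K$. It is *Chebyshev* if this point is always unique, and then $p$ is its *metric projection*. A Chebyshev set is a *sun* if $p(x)$ is closest to every point of the ray from $p(x)$ through $x$.

The norm is *rotund* if its unit sphere contains no segment, and *smooth* if it is Gâteaux differentiable away from the origin. It is *locally uniformly rotund* if $x_n\to x$ whenever $\|x_n\|\le\|x\|=1$ and $\|x_n+x\|\to2$. A metric space is *hereditarily Baire* if the Baire category theorem holds in each of its closed subsets. A *hyperplane* is a linear subspace of codimension one. Dimension always means algebraic dimension, and $\mathfrak c$ is the cardinality of $\mathbb R$.

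Our starting point is the following result of Borwein, Fitzpatrick and Giles [5, Theorem 17].

> Let $K$ be a proximinal set in a Banach space with rotund dual. If at every $x\notin K$ the function $\phi$ has a two-sided derivative in the direction $x-p(x)$, then $K$ is convex.

It is related to the theorems of Asplund [1] and Vlasov [16], by which a Chebyshev set with continuous metric projection is convex in Hilbert space and in a Banach space with rotund dual, respectively. Completeness enters the proof in [5] through Ekeland's variational principle.

The companion results [5, Theorems 14 and 18] do not ask for closest points, and they fail in every incomplete space $E$ with rotund dual. Take a point $z\notin E$ in the completion and put $K=\{x\in E:\|x-z\|\ge1\}$. Off $K$, the function $\phi(x)=1-\|x-z\|$ has a Gâteaux derivative of norm one. But if the completion is rotund, no point off $K$ has a closest point. The difficulty with Theorem 17 is to keep the singularities of $\phi$ out of the space while keeping all the closest points in it.

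Johnson [10] achieved this in the space $c_{00}$ of finitely supported sequences with its Euclidean norm, where he constructed a nonconvex Chebyshev set with continuous metric projection. Jiang [9] corrected the construction, and further accounts are in [2, 7]. The space $c_{00}$ is far from complete: it is meagre in itself and has codimension $\mathfrak c$ in its completion. Recently Bardamov and Skvortsov [3] constructed a nonconvex Chebyshev set in Hilbert space itself. By the theorems above, its metric projection is discontinuous and its distance function fails to be differentiable somewhere off the set. These examples leave open whether finite codimension in the completion, or a category hypothesis, could replace completeness in Theorem 17.

We show that even both together cannot. In Section 2 we construct, in any infinite-dimensional separable or reflexive Banach space, one dense hyperplane which contains a counterexample for every equivalent norm. In Section 3 we show that for a given locally uniformly rotund norm on an infinite-dimensional separable Banach space, there is a counterexample in a hereditarily Baire hyperplane. The codimension cannot be lowered, and "hereditarily Baire" cannot be strengthened to "completely metrizable", since a completely metrizable normed linear space is complete [12]. In Section 4 we show that in hereditarily Baire spaces with smooth, locally uniformly rotund norm, any fixed pointwise rate of continuity of the metric projection restores convexity.

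The idea is to perturb the unit sphere so that its inward normals, which all met at the centre, now end at linearly independent points. This leaves enough freedom to choose a discontinuous linear functional whose kernel avoids the points without closest points and contains a normal direction at each of its own points. We use the axiom of choice but no further set-theoretic hypothesis.

## 2. A Hyperplane Which Serves for Every Equivalent Norm

Call a function $\psi$ on a normed linear space $E$ a *ray function* if it is convex, Lipschitz with constant one, Gâteaux differentiable and bounded below, if $\psi(0)<1$, and if for every $x\in E$ there is a vector $w(x)\in E$ with

$$\psi'(x)(w(x))=\|w(x)\|=1.$$

A ray function is a non-affine solution of the eikonal equation $\|\psi'\|=1$. By contrast, Lê and Tapia-García [13] have shown that on a uniformly convex smooth Banach space every Gâteaux differentiable solution is affine.

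**Lemma 1.** *Let $\psi$ be a ray function on $E$ and put $K=\{x\in E:\psi(x)\ge1\}$. Then $E$ is incomplete and the following hold.*

(i) *$K$ is proximinal and nonconvex. On $E\setminus K$ we have $\phi=1-\psi$, so $\phi$ is Gâteaux differentiable there.*

(ii) *If the norm is rotund, $K$ is Chebyshev.*

(iii) *If the norm is locally uniformly rotund, every minimizing sequence in $K$ for a point of $E$ converges, and the metric projection is continuous.*

(iv) *If the norm is Fréchet differentiable on $E\setminus\{0\}$, then $\phi$ is continuously Fréchet differentiable on $E\setminus K$.*

**Proof.** If $E$ were complete, Ekeland's principle would give points where $\|\psi'\|$ is arbitrarily small.

(i) Convexity and the Lipschitz condition give $\psi(x+tw(x))=\psi(x)+t$ for $t\ge0$. So if $x\notin K$, then $x+(1-\psi(x))w(x)$ lies in $K$, and by the Lipschitz condition no point of $K$ is closer. The function $\phi$ is bounded and not constant, so it is not convex. Hence neither is $K$.

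(ii) If $z$ is a closest point to $x\notin K$, then $\psi$ increases at unit rate along $[x,z]$. Thus $\psi'(x)(z-x)=\|z-x\|$, and rotundity gives $z-x=\phi(x)w(x)$.

(iii) The case $x\in K$ is trivial. Let $x\notin K$, $z_n\in K$ and $\varepsilon_n=\|z_n-x\|-\phi(x)\to0$. Put $f_n=\psi'(z_n)$ and $w=w(x)$. By convexity $f_n(z_n-x)\ge\phi(x)$, and for $t>0$,

$$\psi(x-tw)\ge\psi(z_n)+f_n(x-z_n)-tf_n(w)\ge\psi(x)-\varepsilon_n-tf_n(w).$$

Letting $n\to\infty$ and then $t\to0$ gives $f_n(w)\to1$. Therefore

$$\left\|w+\frac{z_n-x}{\|z_n-x\|}\right\|\to2,$$

and $z_n\to x+\phi(x)w$. If $x_n\to x$, then $p(x_n)$ is a minimizing sequence for $x$, so $p$ is continuous.

(iv) The derivative of a continuous, convex, Gâteaux differentiable function is norm-to-weak\* continuous. So $x_n\to x$ implies $\psi'(x_n)(w(x))\to1$. Šmulyan's criterion [6, Chapter I], applied to the norm at $w(x)$, gives $\|\psi'(x_n)-\psi'(x)\|\to0$. ∎

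We obtain ray functions as conjugates of convex functions on the dual ball. The sets in [3, Proposition 2.1] are also defined by such conjugates. There the function on the ball has flat segments along which a maximizer can be moved to the sphere. Ours will be strictly convex, with linearly independent gradients.

Let $X$ be an infinite-dimensional separable Banach space with closed unit ball $B_X$. Choose a dense sequence $(u_k,s_k)$ in $B_X\times[-1,1]$ with the $u_k$ linearly independent. Choose $h_k\in X^*$ with $h_k(u_k)=1$ and $h_k(u_j)=0$ for $j<k$. Then choose a summable sequence $a_k>0$ such that

$$\|h_k\|\sum_{l>k}a_l\le a_k/k\quad\text{for all }k.$$

For $f\in X^*$ and $\theta\in\mathbb R$ put

$$g_\theta(f)=\sum_k a_ke^{f(u_k)+\theta s_k},\qquad c_\theta(f)=\sum_k a_ke^{f(u_k)+\theta s_k}u_k .$$

The function $g_\theta$ is positive and strictly convex, and its derivative at $f$ in the direction $h$ is $h(c_\theta(f))$. On bounded sets, $g_\theta$ is weak\* continuous and $c_\theta$ is weak\*-to-norm continuous.

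**Lemma 2.** *The family $c_\theta(f)$, indexed by $(f,\theta)\in X^*\times\mathbb R$, is linearly independent.*

**Proof.** By the choice of $h_k$ and $a_k$,

$$\left|a_k^{-1}h_k(c_\theta(f))-e^{f(u_k)+\theta s_k}\right|\le e^{\|f\|+|\theta|}/k.$$

Suppose that $\sum_{i=1}^m\alpha_ic_{\theta_i}(f_i)=0$, where the pairs $(f_i,\theta_i)$ are distinct. Then $\sum_i\alpha_ie^{f_i(u_k)+\theta_is_k}\to0$. Every tail of $(u_k,s_k)$ is dense, so

$$\sum_i\alpha_ie^{f_i(u)+\theta_is}=0\quad\text{on }B_X\times[-1,1].$$

Choose $(u,s)$ in this set so that the numbers $r_i=f_i(u)+\theta_is$ are distinct. Then $\sum_i\alpha_ie^{r_it}=0$ for $0\le t\le1$, so every $\alpha_i$ is zero. ∎

Now fix $\theta$ and an equivalent norm on $X$, with dual unit ball $B^*$. Write $g$ and $c$ for $g_\theta$ and $c_\theta$. Let $A$ be the set of functionals of norm one which attain their norm on $X$. For $f\in A$ choose a unit vector $v(f)$ with $f(v(f))=1$.

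A linear functional $\lambda$ on $X$, not assumed continuous, is *admissible* if for every $f\in B^*$,

$$
\begin{aligned}
&\lambda(c(f))\ne0 &&\text{when } f\notin A,\\
&\lambda(v(f))=0\ \text{ or }\ \lambda(c(f))\,\lambda(v(f))>0 &&\text{when } f\in A.
\end{aligned}\tag{1}
$$

Given $\varepsilon>0$, choose $\delta>0$ such that $\delta g\le\varepsilon$ and $\delta\|c\|\le1$ on $B^*$, and define

$$\psi(x)=\max_{f\in B^*}\{f(x)-\delta g(f)\}.\tag{2}$$

This function is convex and Lipschitz with constant one, and $\|x\|-\varepsilon\le\psi(x)<\|x\|$.

By strict convexity the maximizer $f_x$ in (2) is unique. By compactness, $x\mapsto f_x$ is then norm-to-weak\* continuous. Since

$$f_x(y)\le\frac{\psi(x+ty)-\psi(x)}t\le f_{x+ty}(y)\quad\text{for }t>0,$$

$\psi$ is Gâteaux differentiable with $\psi'(x)=f_x$. A functional $f\in B^*$ is the maximizer exactly when $(h-f)(x-\delta c(f))\le0$ for all $h\in B^*$. That is,

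$$f=f_x\quad\text{if and only if}\quad f(x-\delta c(f))=\|x-\delta c(f)\|.\tag{3}$$

**Lemma 3.** *If $\lambda$ is admissible, then $E=\ker\lambda$ is a dense hyperplane of $X$, and the restriction of $\psi$ to $E$ is a ray function.*

**Proof.** Let $x\in E$, $f=f_x$ and $y=x-\delta c(f)$. If $f\notin A$, then (3) forces $y=0$, so $\lambda(c(f))=0$, contrary to (1). Hence $f\in A$.

If $\lambda(v(f))=0$, take $w(x)=v(f)$. Otherwise the number $t=\delta\lambda(c(f))/\lambda(v(f))$ is positive, and $y+tv(f)\in E$. By (3),

$$f(y+tv(f))=\|y\|+t\ge\|y+tv(f)\|,$$

so we may take $w(x)=(y+tv(f))/(\|y\|+t)$.

Thus $\psi$ is a ray function on $E$. Since $\lambda(c(0))\ne0$, $E$ is a hyperplane. By Lemma 1 it is not closed, so it is dense. ∎

Condition (1) is circular, because $v(f)$ may itself be a combination of vectors $c(h)$. We satisfy it by a fixed point argument.

**Lemma 4.** *Suppose that $X=H\oplus\operatorname{span}\{c_i:i\in T\}$ algebraically, where the $c_i$ are linearly independent. Let $T_0\subset T$, and let $v_i\in X$ for $i\in T_0$. Every linear functional on $H$ has a linear extension $\lambda$ to $X$ such that*

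$$\lambda(c_i)=1\quad(i\notin T_0),\qquad\lambda(c_i)=\tanh\lambda(v_i)\quad(i\in T_0).$$

*In particular, for $i\in T_0$ either $\lambda(v_i)=0$ or $\lambda(c_i)\lambda(v_i)>0$.*

**Proof.** For $\beta\in[-1,1]^T$ let $\lambda_\beta$ be the extension with $\lambda_\beta(c_i)=\beta_i$. Define $F(\beta)_i=\tanh\lambda_\beta(v_i)$ for $i\in T_0$, and $F(\beta)_i=1$ otherwise. Each coordinate of $F$ depends continuously on finitely many coordinates of $\beta$. So $F$ is a continuous self-map of the compact convex set $[-1,1]^T$, and Tychonoff's fixed point theorem applies. ∎

**Theorem 5.** *Every infinite-dimensional separable Banach space $X$ has a dense hyperplane $E$ with the following property. For every equivalent norm on $E$ and every $\varepsilon>0$, there is a nonconvex proximinal set $K\subset E$ whose distance function is Gâteaux differentiable on $E\setminus K$. The complement $E\setminus K$ is convex and lies between the balls of radii $1$ and $1+\varepsilon$ about the origin. Moreover $K=\{\psi\ge1\}$ for a ray function $\psi$, so conclusions* (ii)–(iv) *of Lemma 1 hold.*

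**Proof.** Since $X$ is separable, it has at most $\mathfrak c$ equivalent norms. Assign to them distinct real numbers $\theta$, and write $B^*_\theta$ for the corresponding dual balls. By Lemma 2, the vectors $c_\theta(f)$ with $f\in B^*_\theta$, taken over all these $\theta$, are linearly independent.

Apply Lemma 4 to this whole family. Take $H$ to be any algebraic complement of its span, and let $T_0$ and the $v_i$ be given by the sets $A$ and the vectors $v(f)$ of the respective norms. We obtain one functional $\lambda$ which is admissible for every norm.

By Lemma 3, $E=\ker\lambda$ is a dense hyperplane. Every equivalent norm on $E$ therefore extends to an equivalent norm on $X$, and Lemmas 3 and 1 give the result. ∎

Since $E^*=X^*$, no equivalent norm on $E$, whatever the rotundity of its dual, makes [5, Theorem 17] true in $E$. For reflexive spaces we can drop separability if we allow the complement of $K$ to be unbounded.

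**Corollary 6.** *Every infinite-dimensional reflexive Banach space $X$ has a dense hyperplane which, under every equivalent norm, contains a set with properties* (i)–(iv) *of Lemma 1.*

**Proof.** Let $Y\subset X$ be the annihilator of a separable, infinite-dimensional closed subspace of $X^*$. Then $X/Y$ is separable and infinite-dimensional. Let $\pi$ be the quotient map, let $E_0\subset X/Y$ be given by Theorem 5, and put $E=\pi^{-1}(E_0)$. This is a dense hyperplane.

An equivalent norm on $X$ induces an equivalent quotient norm, for which $E_0$ carries a ray function $\psi$. By reflexivity, each unit vector of $E_0$ is the image of a unit vector of $X$, which necessarily lies in $E$. So $\psi\circ\pi$ is a ray function on $E$. ∎

## 3. A Hereditarily Baire Hyperplane

Hurewicz [8] showed that a metric space is hereditarily Baire if it has no non-empty closed subset which is countable and without isolated points. We shall build an admissible functional by transfinite recursion, arranging that each countable set without isolated points in its kernel has a further limit point there. Such recursions are a standard source of incomplete normed linear spaces; see, for example, van Mill [14]. Our task is to show that the required points can be added without violating (1).

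We use three other classical results.

- Analytic sets have the Baire property. By the Kuratowski–Ulam theorem, an analytic subset of a product of two Polish spaces is meagre if all its sections in one variable are meagre [11].
- Let $Z$ be a non-empty Polish space without isolated points, and let countably many meagre subsets of finite powers of $Z$ be given. By Mycielski's theorem, there is a Cantor set in $Z$ no tuple of distinct points of which lies in any of them [15; 11, Theorem 19.1].
- Projections of semialgebraic sets are semialgebraic, by the Tarski–Seidenberg theorem [4]. Semialgebraic sets and their complements are $F_\sigma$.

Throughout this section $X$ is an infinite-dimensional separable Banach space with a fixed locally uniformly rotund norm, and $\theta=0$. We give $B^*$ its compact metrizable weak\* topology.

For $f\in A$ the vector $v(f)$ is now unique. If $f_n\to f$ in $A$, then

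$$\|v(f_n)+v(f)\|\ge1+f_n(v(f))\to2,$$

so $v$ is continuous on $A$. Thus $A$ is homeomorphic to the closed set

$$\{(f,y)\in B^*\times X:f(y)=\|y\|=1\}.$$

Hence $A$ is a $G_\delta$ set and $B^*\setminus A$ is $\sigma$-compact. We put $v(f)=0$ for $f\notin A$, which makes $v$ a Borel map on $B^*$.

Let $N$ be the span of $c(B^*)$. It is $\sigma$-compact, and the vectors $c(f)$ form a basis of it. For a subspace $D$ of $X$, let $S(D)$ be the set of $f$ such that $c(f)$ has non-zero coefficient in some element of $D\cap N$. Call $D$ *saturated* if it contains $c(f)$ and $v(f)$ for every $f\in S(D)$. A linear functional on a saturated subspace $D$ is *admissible* if it satisfies (1) for all $f\in S(D)$.

If $D$ is saturated and $W$ is any algebraic complement of $D+N$, then

$$X=D\oplus W\oplus\operatorname{span}\{c(f):f\in B^*\setminus S(D)\}.\tag{4}$$

So by Lemma 4, every admissible functional on $D$ has an admissible extension to $X$ which vanishes on $W$. We call $x\in X$ *forbidden* for an admissible functional on $D$ if none of its admissible extensions to $X$ vanishes at $x$.

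**Lemma 7.** *Let $\lambda$ be admissible on a saturated subspace $C$ of countable dimension. Then the set of forbidden points is $\sigma$-compact.*

**Proof.** A *certificate* for $x$ consists of an integer $m\ge0$, functionals $f_1,\dots,f_m\in B^*$, vectors $w_0,\dots,w_m\in C$ and real numbers $b_{ji}$ such that

$$x=w_0+\sum_{i=1}^mb_{0i}c(f_i),\qquad v(f_j)=w_j+\sum_{i=1}^mb_{ji}c(f_i)\quad(1\le j\le m).\tag{5}$$

We first show that a point $x$ with no certificate is not forbidden. If $x\notin C+N$, we choose $W$ in (4) to contain $x$. So assume $x\in C+N$.

Put $T=B^*\setminus S(C)$. For $y\in C+N$, let $\sigma(y)$ be the finite set of $f\in T$ for which $c(f)$ occurs in the expansion of $y$ modulo $C$. Put $T_1=\sigma(x)$, and for as long as $v(T_n)\subset C+N$, put

$$T_{n+1}=\Big(\bigcup_{f\in T_n}\sigma(v(f))\Big)\setminus(T_1\cup\dots\cup T_n).$$

These sets are finite. None is empty, since otherwise the preceding ones would supply a certificate. Using König's lemma if the process does not stop, we obtain a path $f_1,f_2,\dots$ with

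$$f_j\in T_j,\qquad f_{j+1}\in\sigma(v(f_j)),$$

which either is infinite or ends at some $f_n$ with $v(f_n)\notin C+N$.

Write $x_0=x$ and $x_j=v(f_j)$. The set $\sigma(x_{j-1})$ contains $f_j$ and no later member of the path. So replacing each $c(f_j)$ by $x_{j-1}$ is a triangular change of the basis $\{c(f):f\in T\}$ of $C+N$ modulo $C$. Choose a complement $W$ of $C+N$, containing $x_n$ if the path ends at $f_n$. Extend $\lambda$ by zero on $W$ and on all the vectors $x_{j-1}$, and apply Lemma 4 to the members of $T$ off the path.

The resulting functional satisfies (1) off the path. On the path, $v(f_j)=x_j$ is a non-zero vector of its kernel, so $f_j\in A$ and (1) holds there too. It vanishes at $x$, so $x$ is not forbidden.

Next, call a certificate *solvable* if there is $\beta\in\mathbb R^m$ such that, with $\ell_j=\lambda(w_j)+\sum_ib_{ji}\beta_i$,

$$\ell_0=0,\qquad\beta_j\ne0\ \text{ when }f_j\notin A,\qquad\ell_j=0\text{ or }\beta_j\ell_j>0\ \text{ when }f_j\in A.\tag{6}$$

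We claim that $x$ is forbidden if and only if it has an unsolvable certificate. If an admissible extension $\mu$ vanishes at $x$, then $\beta_i=\mu(c(f_i))$ solves any certificate for $x$. Conversely, let $x$ be forbidden, and take a certificate with $m$ minimal. The $f_i$ are then distinct and lie outside $S(C)$. The subspace

$$C'=C\oplus\operatorname{span}\{c(f_1),\dots,c(f_m)\}$$

is saturated, with $S(C')=S(C)\cup\{f_1,\dots,f_m\}$. A solution of (6) would define an admissible extension of $\lambda$ to $C'$ vanishing at $x$, and this would extend to $X$. So the certificate is unsolvable, and the claim follows.

Finally, fix $m$, a set $J\subset\{1,\dots,m\}$ and a finite-dimensional subspace $F$ of $C$. Consider the certificates with all $w_j\in F$ and with $f_j\in A$ exactly when $j\in J$. Put $y_j=w_j+\sum_ib_{ji}c(f_i)$. These certificates are described by the conditions

$$f_j(y_j)=\|y_j\|=1\quad(j\in J),\qquad y_j=0\text{ and }f_j\in B^*\setminus A\quad(1\le j\le m,\ j\notin J).$$

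They therefore form a $\sigma$-compact subset of $(B^*)^m\times F^{m+1}\times\mathbb R^{m(m+1)}$.

By the Tarski–Seidenberg theorem, unsolvability of (6) is an $F_\sigma$ condition on the numbers $\lambda(w_j)$ and $b_{ji}$. Since $\lambda$ is continuous on $F$, the unsolvable certificates of this type form a $\sigma$-compact set. By (5), the point $x$ depends continuously on its certificate. Countably many choices of $m$, $J$ and $F$ account for all certificates, and the lemma follows. ∎

The recursion may pass through subspaces of uncountable dimension, where Lemma 7 does not apply directly. The next lemma reduces each step to the countable case.

Every subspace $D$ lies in a smallest saturated subspace $[D]$, obtained by iterating the operation

$$D\mapsto D+\operatorname{span}\{c(f),v(f):f\in S(D)\}$$

and taking the union. We have $\dim[D]\le\dim D+\aleph_0$.

For saturated $C$, let $C_n(x)$ be the result of $n$ iterations starting from $C+\mathbb Rx$, and let $C(x)=[C+\mathbb Rx]$. Each $C_n(x)$ has finite dimension modulo $C$, because enlarging a subspace by finitely many dimensions adds only finitely many elements to $S(\cdot)$.

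If $C$ has countable dimension, then $\{(x,y):y\in C_n(x)\}$ is analytic. This follows by induction on $n$, since $c$ and $v$ are Borel and the set of pairs $(y,f)$ such that $y\in N$ and $c(f)$ occurs in $y$ is $\sigma$-compact.

**Lemma 8.** *Let $Q\subset X$ be non-empty, countable and without isolated points, and let $Z$ be its closure. There is a saturated subspace $C\supset Q$ of countable dimension with the following property. For every subspace $D\supset C$ with $\dim D<\mathfrak c$, every comeagre subset of $Z$ contains a point $x$ such that*

$$C(x)\cap D=C\qquad\text{and}\qquad C(x)\cap(N+D)\subset N+C.\tag{7}$$

**Proof.** Let $M$ stand for either of the subspaces $\{0\}$ and $N$. We claim that each saturated subspace $B$ of countable dimension lies in a subspace $R$ of countable dimension such that, for both choices of $M$ and every subspace $V$ of countable dimension,

$$B(x)\cap(M+R+V)\subset M+R\quad\text{for comeagrely many }x\in Z.\tag{8}$$

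Suppose not. Then we can construct an increasing family $(R_\alpha)_{\alpha<\omega_1}$ of subspaces of countable dimension, with $R_0=B$, such that for each $\alpha$ there are $M$ and $n$ for which the analytic set

$$\{x\in Z:B_n(x)\text{ meets }(M+R_{\alpha+1})\setminus(M+R_\alpha)\}$$

is non-meagre. This set is comeagre in some non-empty member $O$ of a fixed countable base of $Z$. The same triple $(M,n,O)$ occurs for an infinite sequence of ordinals $\alpha$, and some $x$ lies in all the corresponding sets. Then $B_n(x)$ has infinite dimension modulo $B$. This contradiction proves the claim.

Start with $B^0=[\operatorname{span}Q]$, and put $B^{k+1}=[R]$, where $R$ is given by the claim for $B^k$. Let $C=\bigcup_kB^k$. Then $C$ is saturated and $C(x)=\bigcup_kB^k(x)$. Applying (8) to each $B^k$, with $C+V$ in place of $V$, gives

$$C(x)\cap(M+C+V)\subset M+C\quad\text{for comeagrely many }x\in Z.$$

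By the Kuratowski–Ulam theorem, for each $m\ge1$ and each $M$ the analytic set of tuples $(x_0,\dots,x_m)\in Z^{m+1}$ with

$$C(x_0)\cap\big(M+C(x_1)+\dots+C(x_m)\big)\not\subset M+C$$

is meagre. Mycielski's theorem gives a Cantor set $P$, inside the prescribed comeagre set, such that no tuple of distinct points of $P$ lies in any of these sets.

Suppose that (7) fails at every point of $P$. Then for one choice of $M$ and for $\mathfrak c$ many $x\in P$ there is a vector

$$y_x\in\big(C(x)\cap(M+D)\big)\setminus(M+C).$$

By the choice of $P$, these vectors are linearly independent modulo $M+C$. This contradicts $\dim D<\mathfrak c$. ∎

We can now prove our main result.

**Theorem 9.** *Let $X$ be an infinite-dimensional separable Banach space with locally uniformly rotund norm. Then $X$ has a dense, hereditarily Baire hyperplane $E$ which, for every $\varepsilon>0$, contains a nonconvex Chebyshev set $K$ with the following properties.*

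(i) *$E\setminus K$ is convex and lies between the balls of radii $1$ and $1+\varepsilon$ about the origin.*

(ii) *Every minimizing sequence in $K$ for a point of $E$ converges, and the metric projection is continuous.*

(iii) *The distance function is Gâteaux differentiable on $E\setminus K$. It is continuously Fréchet differentiable there if the norm is Fréchet differentiable away from the origin.*

**Proof.** By Lemmas 1 and 3, it suffices to find an admissible functional on $X$ with hereditarily Baire kernel.

Enumerate the non-empty countable subsets of $X$ without isolated points as $(Q_\alpha)_{\alpha<\mathfrak c}$. We construct increasing saturated subspaces $D_\alpha$ with $\dim D_\alpha\le|\alpha|+\aleph_0$, and admissible functionals $\lambda_\alpha$ on them, each extending the earlier ones. Begin with $D_0=\{0\}$ and take unions at limit ordinals.

Given $D_\alpha$ and $\lambda_\alpha$, let $Z$ and $C$ be as in Lemma 8 for $Q_\alpha$. Put $D=[D_\alpha+C]$, and extend $\lambda_\alpha$ to an admissible functional $\lambda$ on $D$. If $\lambda$ does not vanish identically on $Q_\alpha$, take $D_{\alpha+1}=D$ and $\lambda_{\alpha+1}=\lambda$.

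Otherwise, no point of $Q_\alpha$ is forbidden for $\lambda|_C$. Since $Q_\alpha$ is dense in $Z$, Lemma 7 shows that the forbidden points of $Z$ form a meagre subset of $Z$. The set $Q_\alpha$ is also meagre in $Z$. So Lemma 8 gives a point $x\in Z\setminus Q_\alpha$ which satisfies (7) and is not forbidden for $\lambda|_C$.

Let $\mu$ be an admissible functional on $C(x)$ which agrees with $\lambda$ on $C$ and vanishes at $x$. By the first part of (7), $\lambda$ and $\mu$ have a common linear extension $\lambda_{\alpha+1}$ to

$$D_{\alpha+1}=D+C(x).$$

To check saturation and admissibility, suppose that $y+z\in N$ with $y\in D$ and $z\in C(x)$. By the second part of (7), there is $u\in C$ with $z-u\in N$. Hence

$$y+z=(y+u)+(z-u)\in(D\cap N)+(C(x)\cap N).$$

Thus $S(D_{\alpha+1})=S(D)\cup S(C(x))$. It follows that $D_{\alpha+1}$ is saturated and $\lambda_{\alpha+1}$ is admissible.

At the end, extend the union of the $\lambda_\alpha$ to an admissible functional on $X$, and let $E$ be its kernel. Any non-empty countable subset of $E$ without isolated points is some $Q_\alpha$. At stage $\alpha$ we put into $E$ a limit point of $Q_\alpha$ not belonging to $Q_\alpha$. So no such set is closed in $E$, and $E$ is hereditarily Baire by Hurewicz's theorem. ∎

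Theorem 9 applies to $\ell_p$ and $L_p[0,1]$ for $1<p<\infty$. It also applies to every infinite-dimensional separable Banach space after renorming, and the new norm can be chosen with rotund dual [6, Chapter II]. Thus [5, Theorem 17] and the continuity theorems of Asplund and Vlasov all fail in suitable hereditarily Baire hyperplanes. They fail even for bounded sets.

**Corollary 10.** *For the sets constructed in Theorem 9, the boundary of $K$ in $E$ is a bounded nonconvex Chebyshev set with continuous metric projection. Its distance function is $|\psi-1|$. In particular, a hereditarily Baire hyperplane of $\ell_2$ contains such a set whose distance function is continuously Fréchet differentiable off the set.*

**Proof.** The boundary is $\Sigma=\{x\in E:\psi(x)=1\}$. It meets every ray from the origin and omits the origin, so it is nonconvex. If $\psi(x)<1$, the closest point of $K$ to $x$ lies in $\Sigma$.

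Suppose that $s=\psi(x)-1>0$, and put $f=f_x$ and $y=x-\delta c(f)$. By (3),

$$\psi(x)=\|y\|+\delta f(c(f))-\delta g(f)<\|y\|+1,$$

so $s<\|y\|$. Rotundity gives $y=\|y\|w(x)$. By (3) again, $f$ is also the maximizer at $x-sw(x)$, so this point lies in $\Sigma$. No point of $\Sigma$ is closer to $x$. If $z\in\Sigma$ and $\|x-z\|=s$, convexity gives $f(x-z)\ge s$, so $z=x-sw(x)$.

Thus the metric projection onto $\Sigma$ is $x\mapsto x+(1-\psi(x))w(x)$ on all of $E$. It is continuous because $w(x)=v(f_x)$. The proof of Lemma 1(iv) applies at every point of $E$ and gives the last assertion. ∎

## 4. A Rate of Continuity Which Implies Convexity

We now show that, for smooth norms, the continuity of the metric projection in Theorem 9 cannot be improved to a pointwise Hölder condition or to any other prescribed rate. As in Vlasov's method [16; see also 2], we move away from the set while the distance grows at almost unit rate. A category argument supplies a uniform step length, so that no limit of steps has to be taken.

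**Theorem 11.** *Let $K$ be a Chebyshev set in a hereditarily Baire normed linear space $E$ with locally uniformly rotund norm. Suppose that there is a continuous increasing function $\omega$ on $[0,\infty)$, with $\omega(0)=0$, such that for each $x\in E\setminus K$,*

$$\|p(y)-p(x)\|=O\big(\omega(\|y-x\|)\big)\quad\text{as }y\to x.$$

*Then $K$ is a sun. If the norm is also smooth, $K$ is convex.*

**Proof.** We may assume that $\omega(t)\ge t$. Then $u(x)=(x-p(x))/\phi(x)$ satisfies the same pointwise condition on $E\setminus K$. For $x\notin K$ put

$$\tau(x)=\sup\{t\ge0:\phi(x+tu(x))=\phi(x)+t\}.$$

If $\tau(x)$ is finite, the point $e(x)=x+\tau(x)u(x)$ satisfies $u(e(x))=u(x)$ and $\tau(e(x))=0$.

We first note that, for $z\notin K$ and $r>0$,

$$\text{if }\|v_k\|\le1\text{ and }\phi(z+rv_k)\to\phi(z)+r,\text{ then }\tau(z)\ge r.\tag{9}$$

Indeed, $\|\phi(z)u(z)+rv_k\|\ge\phi(z+rv_k)$. Norming functionals $f_k$ of the vectors on the left therefore satisfy $f_k(u(z))\to1$ and $f_k(v_k)\to1$. Local uniform rotundity gives $v_k\to u(z)$, and (9) follows. Taking $v_k=u(x_k)$ in (9), we also see that if $\tau(z)=0$ and $x_k\to z$, then $\tau(x_k)\to0$.

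Suppose that $K$ is not a sun. Then the closure $Z$ of $\{\tau=0\}$ in $E\setminus K$ is non-empty. It is a Baire space, being relatively open in a closed subset of $E$. It is covered by the relatively closed sets

$$Z_n=\{z\in Z:\phi(z)\ge2/n,\ \ \|u(y)-u(z)\|\le n\omega(\|y-z\|)\text{ whenever }\|y-z\|<1/n\}.$$

So some $Z_n$ is a neighbourhood in $Z$ of a point $z$ with $\tau(z)=0$. Since $\tau(x)\to0$ as $x\to z$, there is $r\in(0,\phi(z))$ such that $e(x)$ is defined and belongs to $Z_n$ whenever $\|x-z\|\le r$.

For such $x$ and $0<h<1/n$ we claim that

$$\phi(x+hu(x))\ge\phi(x)+h(1-n\omega(h)).\tag{10}$$

This is clear if $h\le\tau(x)$. Otherwise put $e=e(x)$, $t=h-\tau(x)$ and $y=e+tu(e)=x+hu(x)$. Since $\phi(y)>t$, we have $\phi(y-tu(y))=\phi(y)-t$. Also

$$\|y-tu(y)-e\|=t\|u(e)-u(y)\|\le tn\omega(h).$$

Hence $\phi(y)\ge\phi(e)+t-tn\omega(h)$, which gives (10).

For large $k$, start from $z$ and take $k$ steps $x\mapsto x+(r/k)u(x)$. All the points reached are within $r$ of $z$. By (10), the distance from the last one to $K$ is at least $\phi(z)+r(1-n\omega(r/k))$. Now (9) gives $\tau(z)\ge r$, a contradiction. So $K$ is a sun.

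Finally, suppose that the norm is smooth. Let $x\notin K$, and let $f$ be the derivative of the norm at $u(x)$. For $y\in K$ and $t>0$ we have $\|x-y+tu(x)\|-t\ge\phi(x)$. Letting $t\to\infty$ gives $f(x-y)\ge\phi(x)$. Thus each point off $K$ is strictly separated from $K$ by a continuous linear functional, and $K$ is convex. ∎

The category hypothesis cannot be omitted from Theorem 11, as a variant of our construction shows.

**Example 12.** *There is an inner product space containing a nonconvex Chebyshev set whose metric projection is pointwise Hölder of order $1/3$ off the set.*

Take $X=\ell_2$, identified with its dual, and $\theta=0$. Put $q(h)=\sum_ka_k\langle h,u_k\rangle^2$. Let $Y$ be the subspace of those $y$ for which there is a constant $M_y$ with

$$\langle y,h\rangle^2\le M_y\,q(h)\quad\text{for all }h\in\ell_2.$$

By the Cauchy–Schwarz inequality, $c(B^*)\subset Y$. Lemma 4 gives a functional $\lambda$ satisfying (1) with $A$ replaced by the set of unit vectors in $Y$ and with $v(f)=f$. Let $E=Y\cap\ker\lambda$, with the norm of $\ell_2$.

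Let $x\in E$ and $f=f_x$. By (3), $x=\delta c(f)+tf$ for some $t\ge0$, with $\|f\|=1$ if $t>0$. If $t>0$, then $f\in Y$. If $t=0$, then $\lambda(c(f))=0$, so again $f$ is a unit vector in $Y$. Since $\delta\lambda(c(f))+t\lambda(f)=0$, condition (1) forces $\lambda(f)=0$. So $\psi$ is a ray function on $E$ with $w(x)=f_x$, and $K=\{x\in E:\psi(x)\ge1\}$ is a nonconvex Chebyshev set.

Let $x'=\delta c(f')+t'f'$ be another point of $E$, written in the same way. We have $\langle tf-t'f',f-f'\rangle\ge0$, and $(e^a-e^b)(a-b)\ge(a-b)^2/e$ for $a,b\in[-1,1]$. Therefore

$$\langle x-x',f-f'\rangle\ge\frac\delta e\,q(f-f')\ge\frac{\delta}{eM_f}\langle f,f-f'\rangle^2=\frac{\delta}{4eM_f}\|f-f'\|^4.$$

It follows that $\|f_x-f_{x'}\|^3\le4eM_f\delta^{-1}\|x-x'\|$. Since $p(x)=x+(1-\psi(x))f_x$ off $K$, this gives the stated Hölder condition.
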